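\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\otil}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Greedy}{\mathrm{Greedy}}

\title{Minimax Regret of Truthful Auctions for Linear Bandits}
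\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the click-through rates of $K$ ads are linear in $d$ known features, a bandit algorithm can achieve $\sqrt T$ regret with only logarithmic dependence on $K$. This paper determines whether a truthful pay-per-click auction can do the same when advertisers own several ads. The answer depends on whether the incentives may rely on the linear model. If they may, we turn the adaptive barycentric spanner of \citet{liu2024} into an auction with $\otil(\sqrt{d^3T})$ regret and a uniform last-iterate guarantee. If truthfulness must hold for every vector of click-through rates, as in the definition of \citet{bks2013}, then the minimax regret on the linear model is
\[
\widetilde\Theta\Big(\min\Big\{T,\ \sqrt{KT},\ d^{1/3}T^{2/3}+K^{1/4}\sqrt T\Big\}\Big).
\]
Our mechanisms limit the gain from misreporting to any prescribed $\eta>0$ at a cost polylogarithmic in $1/\eta$, and they can be made exactly truthful at any finite precision. The lower bound allows randomization and arbitrary payments, and it persists when $\eta$ is nearly as large as the regret.
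\end{abstract}

\section{Introduction}

In a pay-per-click auction, advertisers report what a click on each of their ads is worth. The platform then shows one ad per round and observes whether it is clicked. The click-through rates (CTRs) are unknown, so maximizing welfare is a bandit problem, with the added constraint that no advertiser should profit from a false report \citep{bss2014,dk2009}. When each of $K$ advertisers owns one ad, \citet{bks2015} show that a randomized truthful mechanism attains $\otil(\sqrt{KT})$ regret. In that setting, incentives cost almost nothing.

A platform with many ads cannot learn them one at a time, and it predicts their CTRs from features. Whether incentive-compatible allocation rules can match the optimal regret in such richer bandit models is a question left open by \citet{bks2015} and \citet{slivkins2011}. Features create a new difficulty: a bid on one ad changes the data collected, and therefore changes the predictions for all other ads. An advertiser who owns several ads \citep{bks2013} can exploit this, particularly if the model is slightly wrong. We therefore ask:
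\begin{center}
\begin{enumerate}
\item \emph{Can a truthful mechanism generalize across ads as a linear bandit algorithm does?}
\item \emph{What is the optimal regret if truthfulness must survive when the model is wrong?}
\end{enumerate}
\end{center}

We answer the first question positively when incentives may rely on the model, and we settle the second up to logarithmic factors. The contributions are the following.
\begin{itemize}
\item We give a mechanism with regret $\otil(\sqrt{d^3T})$ whose incentives hold on the linear model. It builds on the idea behind the uniform last-iterate (ULI) guarantee of \citet{liu2024}: all exploration can be done on a determinant-maximizing spanner of the arms that are still nearly optimal. Since these arms are nearly optimal, we can obtain them by maximizing welfare plus a small bonus that ignores the bids. Exploration of this form is compatible with truthfulness.

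\item We prove that adaptivity of this kind is impossible if truthfulness must hold for all CTRs. Up to logarithmic factors, every such mechanism has regret at least $\min\{T,\sqrt{KT},d^{1/3}T^{2/3}\}$, so it does no better than ignoring the features or exploring a fixed spanner. We prove a second lower bound of $\min\{T,K^{1/4}\sqrt T\}$, which holds even when regret is measured at one known CTR vector.

\item We match both lower bounds. The main step is an elimination mechanism that sells clicks at predicted rates. It inspects a sparse random sample of ads and uses the outcome to make the cost of wrong predictions independent of the bids.
\end{itemize}

\textbf{Related work.} \citet{bss2014} and \citet{dk2009} prove $\Omega(T^{2/3})$ lower bounds, for welfare and revenue respectively, on deterministic mechanisms that are truthful for every click realization. Randomization removes the welfare barrier \citep{bks2015}. \citet{bks2013} introduce the model with several ads per advertiser. They show that truthfulness for every realization essentially forces the allocation to ignore the bids. For truthfulness in expectation over clicks, they give a mechanism that can outperform random allocation. Our lower bounds concern this weaker requirement, for which we know no earlier regret separation between general mechanisms and algorithms. Other work treats several slots \citep{gatti2015}, contexts with one ad per advertiser and regret polynomial in $K$ \citep{abhishek2020}, approximate incentives \citep{kandasamy2023,chen2026}, and adversarial clicks with one ad per advertiser \citep{adv2026}.

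Barycentric spanners are due to \citet{ak2008}, and the adaptive version with padding is due to \citet{liu2024}. Our swap argument follows the analysis of local search for optimal design \citep{madan2019}, and log-determinant regularization appears in \citet{foster2020}. We also use the truthfulness of exponential lotteries \citep{hk2012}, their simulation from samples \citep{dughmi2017}, and the payments of \citet{bks2013}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Framework}

\textbf{Pay-per-click auctions.} The ads $[K]$ are partitioned among advertisers, and advertiser $i$ owns the set $G_i$. Ad $a$ has a private value per click $v_a\in[0,1]$ and an unknown CTR $\mu_a\in[0,1]$. Bids $b\in[0,1]^K$ are submitted once. In each of $T\ge2$ rounds, the mechanism shows one ad $A_t$ or leaves the slot empty. A shown ad $a$ is clicked with probability $\mu_a$, independently of the past. Payments are computed at the end from what the mechanism has observed.

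Let $N_a(b,\mu)$ be the expected number of times ad $a$ is shown, and let $c_a(b,\mu)=\mu_aN_a(b,\mu)$ be its expected number of clicks. If $P_i(b,\mu)\in\R$ is the expected payment of advertiser $i$, her utility is $\sum_{a\in G_i}v_ac_a(b,\mu)-P_i(b,\mu)$.

\textbf{Linear model.} Each ad has a known feature vector $x_a\in\R^d$. The model $\calM$ consists of all $\mu\in[0,1]^K$ of the form $\mu_a=\inner{\theta,x_a}$. The regret of a mechanism is
\[
R_T=\sup_{b\in[0,1]^K,\ \mu\in\calM}\Big(T\max_a b_a\mu_a-\inner{b,c(b,\mu)}\Big).
\]

\begin{definition}[Truthfulness]
A mechanism is $\eta$-truthful on $\calU\subseteq[0,1]^K$ if, for every $\mu\in\calU$ and all bids of the others, no advertiser can gain more than $\eta$ in utility by misreporting her values. It is robustly $\eta$-truthful if this holds for $\calU=[0,1]^K$.
\end{definition}

The tolerance $\eta$ applies to the total utility over all $T$ rounds. Robust $0$-truthfulness is the stochastic truthfulness of \citet{bks2013}.

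\textbf{Notation.} We write $\circ$ for the coordinatewise product, $w=b\circ\mu$, and $\Delta_a=\max_jw_j-w_a$. For the upper bounds we may assume that the features span $\R^d$, so $d\le K$. We use $d$ features of maximum absolute determinant as the basis. Then $\norm{x_a}_\infty\le1$ by Cramer's rule, and $\theta\in[0,1]^d$. Given $\eta,\delta\in(0,1)$, let
\[
\iota=\big\lceil C_0\log\big(2KT/(\eta\delta)\big)\big\rceil,\qquad \lambda=e^{-2\iota},
\]
where $C_0$ is a large absolute constant and $\delta=1/T$ unless stated otherwise. A quantity is \emph{negligible} if it is at most $(2KT\iota)^{C}e^{-\iota/2}$ for an absolute constant $C$ independent of $C_0$. We choose $C_0$ so that every negligible quantity below is at most $\min\{\eta/6,\delta/2,1/T\}$.

\subsection{Limitations of Existing Approaches}

Estimating the CTRs and then maximizing estimated welfare is not truthful, because an advertiser with two ads can distort her bids to correct the estimation error. By \citet{rochet1987}, the expected clicks of each advertiser must form a subgradient of a convex function of her bids. Low regret does not provide this structure. The next lemma, an approximate form of the reduction of \citet{bks2013}, lets us concentrate on it and ignore payments.

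\begin{lemma}\label{lem:pay}
Consider an allocation rule and $\gamma\in(0,1)$. Suppose that for each $\mu\in\calU$ there is a convex function of $b$ with nonnegative subgradients $g_\mu(b)$ such that $\norm{c(b,\mu)-g_\mu(b)}_1\le\eta/6$ for all $b$. Then there is a mechanism that is $\eta$-truthful on $\calU$, never gives a truthful advertiser negative utility, and runs the rule on the submitted bids with probability at least $1-K\gamma$.
\end{lemma}

We always take $\gamma=\delta/(2K)$, which adds at most $\delta T/2$ to the regret.

\subsection{Main Result: The Minimax Regret}

\begin{theorem}\label{thm:main}
Let $r=\min\{T,\ \sqrt{KT},\ d^{1/3}T^{2/3}+K^{1/4}\sqrt T\}$.
\begin{itemize}
\item For all features, all partitions of the ads, and all $\eta\in(0,1)$, some robustly $\eta$-truthful mechanism has $R_T=O\big(r\log^4(2KT/\eta)\big)$.
\item For $K\ge64$ and $2\le d\le K$, there are features for which every robustly $\eta$-truthful mechanism with one advertiser and $\eta\ge0$ has $R_T+\eta=\Omega\big(r/(\log T\cdot\log^{1/3}K)\big)$.
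\end{itemize}
\end{theorem}

The first bullet follows from Theorems~\ref{thm:spanner} and~\ref{thm:robust}, together with the mechanism that shows nothing. The second follows from Theorem~\ref{thm:lower}. For constant $d\ge2$, there are four regimes up to logarithmic factors.
\begin{center}
\begin{tabular}{lcccc}
\toprule
& $K\le T^{1/3}$ & $T^{1/3}\le K\le T^{2/3}$ & $T^{2/3}\le K\le T^2$ & $K\ge T^2$\\
\midrule
Incentives on $\calM$ & $\sqrt T$ & $\sqrt T$ & $\sqrt T$ & $\sqrt T$\\
Incentives on $[0,1]^K$ & $\sqrt{KT}$ & $T^{2/3}$ & $K^{1/4}\sqrt T$ & $T$\\
\bottomrule
\end{tabular}
\end{center}

We say that an auction has \emph{precision} $Q$ if values and bids are multiples of $1/Q$ and all CTRs are at least $1/Q$.

\begin{corollary}\label{cor:exact}
At precision $Q$, the regret bounds of Theorems~\ref{thm:spanner} and~\ref{thm:robust} are attained by exactly truthful mechanisms, with $\iota=O(\log(KTQ))$. The lower bound of Theorem~\ref{thm:main} remains valid when $Q$ is a power of two and $Q\ge32\sqrt T$.
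\end{corollary}

\begin{remark}
For $\eta=0$ and a continuum of values, the lower bound of Theorem~\ref{thm:main} applies, but we do not prove a matching upper bound.
\end{remark}

Lemma~\ref{lem:pay} and Corollary~\ref{cor:exact} are proved in Appendix~\ref{app:prelim}.

\section{Achieving Square-Root Regret with an Adaptive Spanner}\label{sec:spanner}

In this section, incentives are required on $\calM$. The choice $x_a=e_a$ gives $\calM=[0,1]^K$, so the same framework also yields the $\sqrt{KT}$ term of Theorem~\ref{thm:main}.

\subsection{Spanner Lotteries}

\textbf{Issue with a constrained spanner.} The spanner of \citet{liu2024} maximizes a determinant subject to each chosen arm being nearly optimal. It is padded with short virtual vectors, so the active arms need not span $\R^d$. In an auction, the constraint depends on the bids, and an advertiser can use it to steer exploration.

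\textbf{High-level idea.} We move the constraint into the objective and smooth the maximum. For a tuple $S\in[K]^n$, let $w(S)=\sum_iw_{S_i}$. Given a scale $\tau>0$ and a symmetric bonus $h:[K]^n\to\R$, define the lottery
\[
G_{h,\tau}(S;w)\ \propto\ \exp\big(\iota\,(w(S)/\tau+h(S))\big).
\]
Its marginals are the gradient of a convex function of $w$. We draw one tuple for each of the bonuses $h_1,\dots,h_J$ and concatenate them into a list $\calB$ of $nJ$ ads. Two choices are used:
\begin{itemize}
\item[(F)] With features, $n=2d$, $J=1$, and $h_1(S)=\log\det(\lambda I+\sum_ix_{S_i}x_{S_i}^\top)$. The term $\lambda I$ plays the role of the padding.
\item[(U)] Without features, $x_a=e_a$, $n=1$, $J=K$, and $h_j(a)=2\cdot\one\{a=j\}$.
\end{itemize}
For a list $\calB=(a_1,\dots,a_{nJ})$, let $V=\lambda I+\sum_ix_{a_i}x_{a_i}^\top$. The list \emph{covers} the ads in $\calA(\calB)=\{a:\norm{x_a}^2_{V^{-1}}\le16\}$. A tuple is \emph{stable} if replacing any one entry increases $w(S)/\tau+h(S)$ by less than $1$.

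\begin{lemma}\label{lem:stable}
A draw from $G_{h,\tau}(\cdot;w)$ is stable with probability at least $1-nKe^{-\iota}$. In cases (F) and (U), every entry of a stable tuple has gap at most $4\iota\tau$, and a list of $J$ stable tuples covers every ad with gap at most $\tau$.
\end{lemma}

Let $\calB_0$ concatenate maximizers of $h_1,\dots,h_J$. This list does not depend on the bids. It covers all ads, by Lemma~\ref{lem:stable} with $w=0$.

A \emph{sweep} shows each entry of a list once. If $\bar Y_i$ is the average click of entry $i$ over $s$ sweeps, we estimate $\mu_a$ by $\hat\mu_a=x_a^\top V^{-1}\sum_ix_{a_i}\bar Y_i$.

\subsection{Main Algorithm and Main Results}

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{Phased exploration with spanner lotteries}\label{alg:spanner}
\textbf{Input}: bids $b$, tuple size $n$, bonuses $h_1,\dots,h_J$.\;
\textbf{Initialize}: the list $\calB_0$ and scales $\tau_m=(4\iota)^{-m}$.\;
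\For{$m=0,1,\dots$, until round $T$}{
Set $\tau=\tau_{m+1}$ and $s_m=\lceil128\iota^3n^2/\tau^2\rceil$.\;
For $k=0,\dots,30\iota$, run $s_m$ sweeps of $\calB_m$ and form $w^k=b\circ\hat\mu$ from these sweeps.\;
\For{$j=1,\dots,J$}{
Mark $w^1,\dots,w^{30\iota}$ as unused.\;
\Repeat{every coin of this trial shows heads}{
Draw $S$ from $G_{h_j,\tau}(\cdot;w^0)$ conditioned on $\calA(\calB_m)^n$, and draw $D\sim\mathrm{Poisson}(2)$.\;
For each of the next $D$ unused $w^k$, clip $\iota(w^k(S)-w^0(S))/\tau$ to get $\xi\in[-1,1]$, and toss a coin with heads probability $(1+\xi)/2$.\;
}
Make $S$ the $j$-th tuple of $\calB_{m+1}$. Use any tuple if the estimates run out or $\calA(\calB_m)=\emptyset$.\;
}
}
\end{algorithm}

\textbf{Algorithm procedure.} Algorithm~\ref{alg:spanner} must sample the next lottery at the true $w$, since substituting an estimate would bias the allocation. The current list covers every ad that the next lottery is likely to draw. Its samples therefore support a rejection step that removes all but a negligible part of the bias. As a result, the law of each new tuple essentially forgets the bid-dependent history that produced it.

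\begin{theorem}\label{thm:spanner}
Combine Algorithm~\ref{alg:spanner} with Lemma~\ref{lem:pay}.
\begin{itemize}
\item In case (F), the mechanism is $\eta$-truthful on $\calM$. For $\mu\in\calM$, with probability at least $1-\delta$, every round $t\le T$ has $\Delta_{A_t}=O(\iota^4\sqrt{d^3/t})$. With $\delta=1/T$, $R_T=O(\iota^4\sqrt{d^3T})$.
\item In case (U), the mechanism is robustly $\eta$-truthful, and the same bounds hold for all $\mu$ with $K$ in place of $d^3$.
\end{itemize}
If every advertiser owns one ad, these regret bounds are also attained with exact truthfulness on the same sets, for all values in $[0,1]$ and with $\iota=O(\log(KT))$.
\end{theorem}

The factor $d^{3/2}$ agrees with the ULI bound of \citet{liu2024} for large arm sets, and we do not claim that it is optimal. For advertisers with many ads, a tolerance or a finite precision cannot be avoided.

\begin{proposition}\label{prop:poly}
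For $d=2$ and $K>13T^2$, there are features for which every mechanism with one advertiser that is $0$-truthful on $\calM$ has $R_T>T/12$.
\end{proposition}

The proofs for this section are in Appendix~\ref{app:spanner}.

\section{Achieving Robust Truthfulness in Large Ad-Space}\label{sec:robust}

\textbf{High-level idea.} We use the fixed list $\calB_0$ to obtain pessimistic rates $\nu_a$ that ignore the bids. We then sell clicks. A click on $a$ costs $1/\nu_a$ \emph{credits} from a common budget, and ads are served in decreasing order of $b_a\nu_a$. An ad that falls behind its predicted rate is eliminated and never returns to the search. This procedure solves a linear program whose constraints do not involve the bids, so it has the structure required by Lemma~\ref{lem:pay}.

\textbf{Why inspect unserved ads?} At accuracy $\eps$, each eliminated ad wastes about $1/\eps$ rounds, so the budget must shrink. Shrinking it only for the ads that the search reaches would reward an advertiser for hiding her bad ads behind low bids. We therefore charge for every bad ad. One that the search eliminates multiplies the second half of the budget by $1-q$. Any other is inspected with probability $q$, and cancels that half if it is caught. The two penalties are equal in expectation. It suffices to take $q\approx1/(\eps T)$. Inspecting an ad takes about $1/\eps^2$ rounds, so all inspections cost about $K/(\eps^3T)$. Balancing this against $\eps T$ gives the rate $K^{1/4}\sqrt T$.

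\textbf{Algorithm procedure.} For a large absolute constant $C_1$, set
\[
\eps=C_1\iota\max\Big\{\Big(\frac dT\Big)^{1/3},\frac{K^{1/4}}{\sqrt T}\Big\},\quad
u=\frac{16\iota}{\eps},\quad n_0=\Big\lceil\frac{4u}{\eps}\Big\rceil,\quad q=\frac{240\iota u}{T},\quad B=(1-5\eps)T.
\]
If $\eps>1/20$, we show nothing. Otherwise we run Algorithm~\ref{alg:robust}, which uses three notions.
\begin{itemize}
\item A record of click outcomes for ad $a$ \emph{fails} at the first $t\le n_0$ for which its first $t$ outcomes contain fewer than $(\nu_a+\eps)t-\nu_au$ clicks.
\item An \emph{inspection} selects each kept ad independently with probability $q$, and shows each selected ad $n_0$ times.
\item $\Greedy(y,L)$ goes through the kept ads in decreasing order of $b_a\nu_a$, with ties broken by index. It gives ad $a$ the smaller of $y_a$ and what remains of the budget $L$.
\end{itemize}

\begin{algorithm}[t]
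\DontPrintSemicolon
\caption{Elimination with random inspections (cut off at round $T$)}\label{alg:robust}
\nl \textbf{Estimate.} Run $\lceil32\iota/\eps^2\rceil$ sweeps of the list $\calB_0$ of case (F). Set $\nu_a=\min\{\hat\mu_a,1\}-3\eps$, and keep only the ads with $\nu_a\ge\eps$.\;
\nl \textbf{Gate.} Run an inspection. If any of its records fails, stop.\;
\nl \textbf{Search.} Start empty records and visit the kept ads in the greedy order. Show the current ad until its record fails, then eliminate it and move on. Each click on $a$ produces a token with probability $\eps/\nu_a$. Halt at $M=\lfloor\eps B/2\rfloor$ tokens, or when no ad is left. Let $Z'$ be the number of eliminated ads, and let $X_a$ be the number of clicks on $a$ in this step divided by $\nu_a$.\;
\nl \textbf{Discount.} Run a second inspection and append its outcomes to the search records. Set $W=0$ if a record that had not failed now fails. Otherwise set $W=(1-q)^{Z'}$.\;
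\nl \textbf{Deliver.} Let $z=\Greedy((X-2u)_+,B/4)$. For each $a$, round $2W\nu_az_a$ to an adjacent integer without bias, and show $a$ until it receives that many further clicks.\;
\end{algorithm}

The tokens give all ads a common integer unit, so the search never has to split a click.

\begin{theorem}\label{thm:robust}
Algorithm~\ref{alg:robust}, combined with Lemma~\ref{lem:pay}, is robustly $\eta$-truthful and has
\[
R_T=O\big(\iota\,(d^{1/3}T^{2/3}+K^{1/4}\sqrt T)\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:robust}.

\section{Lower Bounds for Robustly Truthful Mechanisms}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For $K\ge64$ and $2\le d\le K$, there are features for which every robustly $\eta$-truthful mechanism with one advertiser satisfies both
\begin{align}
(R_T+\eta)\log T&=\Omega\big(\min\{T,\ \sqrt{KT},\ (d/\log K)^{1/3}T^{2/3}\}\big),\label{eq:lb1}\\
(R_T+\eta)\log T&=\Omega\big(\min\{T,\ K^{1/4}\sqrt T\}\big).\label{eq:lb2}
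\end{align}
Bound \eqref{eq:lb2} uses the regret guarantee only at $\mu=(1/2,\dots,1/2)$.
\end{theorem}

Since $K^{1/4}\sqrt T\le\sqrt{KT}$, these two bounds give the second bullet of Theorem~\ref{thm:main}.

\textbf{High-level idea.} Suppose an advertiser values many ads equally, and one of them, $j$, has a slightly higher CTR. If she bids truthfully, the mechanism cannot find $j$. If she withdraws the others, she points the mechanism to $j$ and gains. To deter her, the mechanism must notice that the model is wrong. The evidence lies only on ads with zero bids, and showing those ads causes regret when the model is right.

For \eqref{eq:lb1}, ad $j$ exceeds its prediction, and a small change in $\theta$ would explain the excess. For \eqref{eq:lb2}, ad $j$ meets its prediction and is hidden among $\sqrt K$ ads that fall short. This group is too large to search and too sparse to find by sampling. Appendix~\ref{app:lower} gives both proofs.

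\section{Conclusions and Future Work}

An adaptive spanner can be written as a welfare lottery, and this lets an auction generalize across ads as long as its incentives may rely on the model. Incentives that hold for all CTRs have a polynomial price, which we determine in $K$, $d$ and $T$ up to logarithmic factors. Several questions remain.
\begin{itemize}
\item Does the upper bound of Theorem~\ref{thm:main} hold with $\eta=0$ on a continuum of values?
\item Our lower bounds use an advertiser with many ads. What is the robust rate when every advertiser owns only a few?
\item In case (F), Algorithm~\ref{alg:spanner} enumerates $K^{2d}$ tuples, and Lemma~\ref{lem:pay} uses rare, large rebates. Efficient sampling and smaller payments would both be useful.
\end{itemize}

\appendix

\section{Omitted Details of Section~\ref{sec:prelim}}\label{app:prelim}

\subsection{Proof of Lemma~\ref{lem:pay}}

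We use the following transformation. Independently for each advertiser, set $\chi_i=1$ with probability $1-\gamma$. Otherwise set $\chi_i=\omega_i^{1/(1-\gamma)}$, with $\omega_i$ uniform on $[0,1]$. Run the allocation rule with the bids of advertiser $i$ multiplied by $\chi_i$. For each click on $a\in G_i$, charge $b_a$ if $\chi_i=1$, and $(1-1/\gamma)b_a$ otherwise. Theorem~3.1 of \citet{bks2013} states that this mechanism is truthful whenever the allocation rule is cyclically monotone and the types are nonnegative and closed under scaling by $[0,1]$.

Fix $\mu\in\calU$. The ideal rule that awards the click vector $g_\mu(b)$ is cyclically monotone, because it is a subgradient. Its transformation is therefore truthful. Replacing $g_\mu$ by $c(\cdot,\mu)$ changes an advertiser's expected value by at most $\eta/6$. It changes her expected payment by at most $\big((1-\gamma)+\gamma(1/\gamma-1)\big)\eta/6\le\eta/3$. Each utility thus changes by at most $\eta/2$, and any deviation gains at most $\eta$. The price of a click never exceeds the bid, and all $\chi_i$ equal $1$ with probability at least $1-K\gamma$. \qed

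\subsection{Proof of Corollary~\ref{cor:exact}}

We mix in a strictly truthful mechanism, as in \citet{nst2012}. With probability $1-1/T$, run the $\eta$-truthful mechanism. Otherwise draw a uniform ad $a$ and a uniform price $p\in[0,1]$, show $a$ once if $b_a\ge p$, and charge $p$ for a click. The second branch gives advertiser $i$ utility $K^{-1}\sum_{a\in G_i}\mu_a(v_ab_a-b_a^2/2)$. In that branch, any misreport loses
\[
\frac1{2K}\sum_{a\in G_i}\mu_a(v_a-b_a)^2\ge\frac1{2KQ^3}.
\]
The choice $\eta=1/(2KTQ^3)$ makes the mixture truthful, and the regret grows by at most $1$.

The proofs in Appendix~\ref{app:lower} use only CTRs in $[1/4,3/4]$ and dyadic bids with denominator at most $32\sqrt T$. Hence they apply at precision $Q$. \qed

\section{Omitted Details of Section~\ref{sec:spanner}}\label{app:spanner}

\subsection{Proof of Lemma~\ref{lem:stable}}

Condition on all entries except the $i$-th. A value of $S_i$ whose objective is at least $1$ below the best has conditional probability at most $e^{-\iota}$. A union bound over values and positions proves the first claim.

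\textbf{Case (U).} Let $a$ be stable for $h_j$. Comparison with an optimal ad gives $\Delta_a<3\tau$. If $\Delta_j\le\tau$ and $a\ne j$, replacing $a$ by $j$ gains at least $-1+2=1$. So $\Delta_j\le\tau$ forces $a=j$, and then $\norm{e_j}^2_{V^{-1}}\le1$.

\textbf{Case (F).} Let $V_i=V-x_{S_i}x_{S_i}^\top$. By the matrix determinant lemma, stability means that for all $i$ and $a$,
\begin{equation}\label{eq:swap}
\log\big(1+\norm{x_a}^2_{V_i^{-1}}\big)-\Delta_a/\tau<\log\big(1+\norm{x_{S_i}}^2_{V_i^{-1}}\big)-\Delta_{S_i}/\tau+1.
\end{equation}
Taking $a$ optimal gives $\Delta_{S_i}\le\tau(1+\log(1+d/\lambda))\le4\iota\tau$. Next, $\sum_{i=1}^{2d}\norm{x_{S_i}}^2_{V^{-1}}\le d$, so some $i$ has $\norm{x_{S_i}}^2_{V^{-1}}\le1/2$. For this $i$,
\[
1+\norm{x_{S_i}}^2_{V_i^{-1}}=\big(1-\norm{x_{S_i}}^2_{V^{-1}}\big)^{-1}\le2.
\]
If $\Delta_a\le\tau$, then \eqref{eq:swap} gives $\norm{x_a}^2_{V^{-1}}\le\norm{x_a}^2_{V_i^{-1}}\le2e^2<16$. \qed

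\subsection{Supporting Lemmas}

\begin{lemma}\label{lem:est}
Let $\mu\in\calM$ and $a\in\calA(\calB)$. The estimate from $s$ sweeps satisfies $|\hat\mu_a|\le4\sqrt{nJ}$ and $|\E\hat\mu_a-\mu_a|\le4\sqrt{\lambda d}$. Moreover, $\Pr(|\hat\mu_a-\E\hat\mu_a|>\sigma)\le2e^{-s\sigma^2/8}$ for every $\sigma>0$.
\end{lemma}
\begin{proof}
The coefficients $x_a^\top V^{-1}x_{a_i}$ have squares summing to at most $\norm{x_a}_{V^{-1}}^2\le16$. Cauchy--Schwarz gives the first claim, and Hoeffding's inequality gives the last. The bias equals $-\lambda x_a^\top V^{-1}\theta$, whose absolute value is at most $4\sqrt\lambda\norm{\theta}_2$.
\end{proof}

\begin{lemma}\label{lem:sample}
Let $\mu\in\calM$. Suppose that phase $m$ ends before round $T$ and that $\calB_m$ covers every ad with gap at most $\tau_m$. Given the history before phase $m$, the law of the $j$-th tuple of $\calB_{m+1}$ is within negligible total variation distance of $G_{h_j,\tau_{m+1}}(\cdot;w)$.
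\end{lemma}
\begin{proof}
Write $\tau=\tau_{m+1}$, $\calA=\calA(\calB_m)$, and $\sigma=\tau/(4\iota n)$. Since $8\iota/\sigma^2\le s_m\le T$, we have $\sigma\ge T^{-1/2}\ge4\sqrt{\lambda d}$. Call $w^k$ accurate if $|w^k_a-w_a|\le2\sigma$ on $\calA$. By Lemma~\ref{lem:est}, each estimate is accurate except with probability $2Ke^{-\iota}$. Condition on an accurate $w^0$, and suppose for now that fresh estimates never run out.

Fix $S\in\calA^n$. An accurate $w^k$ causes no clipping, because $4\sigma n\iota/\tau=1$. The unclipped value is always bounded by a polynomial in $K$ and $T$, and the bias of each estimate is negligible. Therefore
\[
\E\xi=\iota\big(w(S)-w^0(S)\big)/\tau+e_S,
\]
where $|e_S|$ is negligible uniformly in $S$. The coins are independent, so $S$ is accepted with probability
\[
\E\Big[\Big(\frac{1+\E\xi}2\Big)^{D}\Big]=\exp(\E\xi-1)\ge e^{-2}.
\]
Multiplying by the proposal weight cancels $w^0$. The accepted tuple thus has law proportional to $G_{h_j,\tau}(S;w)\exp(e_S)$ on $\calA^n$. Every stable tuple lies in $\calA^n$, by Lemma~\ref{lem:stable} and $4\iota\tau=\tau_m$. So the restriction to $\calA^n$ removes only negligible mass.

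Finally, the first $8\iota$ trials all reject with probability at most $e^{-\iota}$. They require a $\mathrm{Poisson}(16\iota)$ number of estimates, which exceeds $30\iota$ with probability at most $e^{16(e-1)\iota-30\iota}\le e^{-\iota}$. The finite supply therefore changes the law negligibly.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:spanner}}

Fix $\mu\in\calM$. Let $\calE$ be the event that, in every phase $m\ge1$ that begins, all tuples are stable at scale $\tau_m$. The list $\calB_0$ covers all ads, and there are at most $T$ phases. By induction using Lemmas~\ref{lem:stable} and~\ref{lem:sample}, $\calE$ fails with negligible probability. It follows that the unconditional law of each tuple is within negligible distance of its lottery. This uses only union bounds, so dependence among the $J$ tuples is harmless.

\textbf{Incentives.} The phase lengths are deterministic. Each round of a phase $m\ge1$ shows a fixed position $i$ of a fixed tuple $j$. The function
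\[
\Psi(w)=\frac{\tau_m}{n\iota}\log\sum_{S\in[K]^n}\exp\big(\iota(w(S)/\tau_m+h_j(S))\big)
\]
is convex. By symmetry of $h_j$, the derivative $\partial_a\Psi(w)$ is the probability that $S_i=a$ under the lottery. The expected clicks of this round under the lottery are therefore the gradient of the convex function $b\mapsto\Psi(b\circ\mu)$. A round of phase $0$ contributes a linear function of $b$. Summing over rounds verifies the hypothesis of Lemma~\ref{lem:pay}.

\textbf{Last-iterate guarantee.} If round $t$ lies in phase $m$, then
\[
t\le nJ(30\iota+1)\sum_{l\le m}s_l=O\big(n^3J\iota^6/\tau_m^2\big).
\]
On $\calE$, this gives $\Delta_{A_t}\le4\iota\tau_m=O(\iota^4\sqrt{n^3J/t})$. We have $n^3J=8d^3$ in case (F) and $n^3J=K$ in case (U). With probability at least $1-\delta$, no bid is rescaled and $\calE$ holds. Summing over $t$ with $\delta=1/T$ bounds the regret.

\textbf{One ad per advertiser.} The ideal number of impressions of $a$ is nondecreasing in $b_a$, and $N_a$ is within $\eta/6$ of it. Round the bids down to multiples $\bar b_a$ of $1/T$. With probability $1-1/T$, run Algorithm~\ref{alg:spanner} on $\bar b$ with $\eta=1/(KT^2)$. Otherwise pick a uniform ad $a$ and show it once with probability $\bar b_a$. Any increase in $\bar b_a$ adds at least $1/(KT^2)$ expected impressions through the second branch, and removes at most $\eta/3$ through the first. The rule is therefore monotone, which for one ad is cyclic monotonicity. The transformation in Appendix~\ref{app:prelim} makes it exactly truthful. These changes add $O(1)$ regret. \qed

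\subsection{Proof of Proposition~\ref{prop:poly}}

Take $x_a=(1,1+a/K)$ and $\theta=(s/3,1/3)$ with $s\in[0,1]$. The functions $\mu_a(s)=(s+1+a/K)/3$ take values in $[1/3,1]$ and have distinct real roots. Expanding over histories shows that $N_a(b,\mu(s))$ is a polynomial in $s$ of degree at most $T-1$.

Let $U_s(b)$ be the utility of a truthful advertiser with values $b$. Exact truthfulness makes $U_s$ convex with subgradient $c(b,\mu(s))$. Whenever $b_a=0$,
\begin{equation}\label{eq:edge}
U_s(b+e_a)-U_s(b)=\mu_a(s)\int_0^1N_a(b+te_a,\mu(s))\,dt.
\end{equation}
The integral is again a polynomial in $s$ of degree at most $T-1$.

Consider the multilinear expansion of $f_s(b)=(U_s(b)-U_s(0))/T$ on $\{0,1\}^K$. For each $a\in S$, the coefficient of $\prod_{j\in S}b_j$ is a linear combination of increments of the form \eqref{eq:edge}. This coefficient is thus a polynomial in $s$ of degree at most $T$ with $|S|$ distinct roots, and it vanishes if $|S|>T$. So $f_s$ has degree at most $T$ in $b$.

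The subgradient inequality gives $0\le f_s\le1$. If $R_T\le T/12$, then $c_a(te_a,\mu(s))\ge T/3-2R_T\ge T/6$ for $t\ge1/2$, and hence $f_s(e_a)\ge1/12$. Averaging $f_s$ over permutations gives a univariate polynomial $p$ of degree at most $T$ with $p(0)=0$, $p(1)\ge1/12$, and $p(0),\dots,p(K)\in[0,1]$.

The theorem of Ehlich--Zeller and Rivlin--Cheney, as used by \citet{ns1994}, states that if $p(0),\dots,p(K)\in[0,1]$ and $|p'|\ge\beta$ somewhere on $[0,K]$, then $\deg p\ge\sqrt{\beta K/(1+\beta)}$. With $\beta=1/12$, this gives $K\le13T^2$. \qed

\section{Omitted Details of Section~\ref{sec:robust}}\label{app:robust}

If $\eps>1/20$, showing nothing is truthful and has regret at most $20\eps T$. Assume now that $\eps\le1/20$. We have $\eps^3T\ge C_1^3\iota^3d$ and $\eps^4T^2\ge C_1^4\iota^4K$. For large $C_1$, these imply $q\le1$ and
\begin{equation}\label{eq:params}
\max\big\{2d\lceil32\iota/\eps^2\rceil,\ n_0(2qK+\iota),\ 9u,\ 16\iota/\eps^2\big\}\le\eps T.
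\end{equation}

Fix any $\mu\in[0,1]^K$. Step 1 ignores the bids, so we condition on its outcome. Give each kept ad three independent infinite sequences of click outcomes. The first is used in step 2, the second in steps 3 and 4, and the third in step 5. Attach a token coin in advance to each click of the second sequence.

Let $\ell_a$ and $k_a$ be the credits and tokens that the second sequence earns up to its failure. Set both to $\infty$ if it never fails. In that case it contains a click, so $\mu_a>0$ and it almost surely earns infinitely many tokens. Define
\[
y_a=(\ell_a-2u)_+,\qquad Z=|\{a:\ell_a<\infty\}|,\qquad Z_{\max}=\frac{3\iota}q=\frac T{80u}.
\]
The variables $k$, $y$ and $Z$ do not depend on the bids.

\subsection{An Ideal Process}

The \emph{ideal process} runs steps 1--4 without a deadline. In step 5, it uses $z^\star=\Greedy(y,B/4)$ in place of $z$, and awards the rounded numbers of clicks directly.

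\begin{lemma}\label{lem:ideal}
The expected click vector $g_\mu(b)$ of the ideal process is a subgradient at $b$ of a convex function.
\end{lemma}
\begin{proof}
The expected clicks of steps 1, 2 and 4 do not depend on $b$, and neither does the event of passing the gate. For capacities $y'$ and a budget $L$, the vector $\nu\circ\Greedy(y',L)$ is a subgradient of the convex function
\[
b\mapsto\max\Big\{\sum_ab_a\nu_az_a:\ 0\le z\le y',\ \sum_az_a\le L\Big\},
\]
because the greedy vector attains the maximum.

Suppose the gate is passed. The search collects the token vector $\Greedy(k,M)$. Each click on $a$ yields a token with conditional probability $\eps/\nu_a$, so the expected clicks of the search are $\eps^{-1}\E[\nu\circ\Greedy(k,M)]$.

Given the sequences and token coins, $W$ is nonzero exactly when the second inspection misses the $Z-Z'$ failing ads that were not eliminated. Its conditional mean is
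\[
(1-q)^{Z'}(1-q)^{Z-Z'}=(1-q)^Z.
\]
Step 5 therefore contributes $2\E[(1-q)^Z\,\nu\circ\Greedy(y,B/4)]$. Both contributions average subgradients with nonnegative weights that ignore the bids. Averaging over step 1 completes the proof.
\end{proof}

\subsection{Construction of Nice Event}

Let $S_t$ be a sum of adapted Bernoulli variables whose conditional means sum to $m_t$, and let $\alpha\in(0,1]$. With probability at least $1-2e^{-\iota}$,
\begin{equation}\label{eq:ville}
|S_t-m_t|\le\alpha m_t+2\iota/\alpha\qquad\text{for all }t.\end{equation}
This follows from Ville's inequality for the supermartingale $\exp(\beta S_t-(e^\beta-1)m_t)$, with $\beta=\log(1+\alpha)$ and with $\beta=-\alpha$.

For a kept ad $a$, write $\alpha=\eps/(8\nu_a)\in[\eps/8,1/8]$ and $\rho=\mu_a/\nu_a$. Let $X(t)$ be the credits in the first $t$ outcomes of one of its sequences. The failure condition then reads $X(t)<(1+8\alpha)t-u$.

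\begin{definition}
Let $\calE$ be the event that the following hold in the ideal process.
\begin{itemize}
\item[(a)] Every sequence of every kept ad has $(1-\alpha)\rho t-u\le X(t)\le(1+\alpha)\rho t+u$ for all $t$.
\item[(b)] Each inspection selects at most $2qK+\iota$ ads.
\item[(c)] If the gate is passed, then $Z\le Z_{\max}$.
\item[(d)] If the search runs, then $\sum_aX_a\le B/2+\eps T$. If it reaches $M$ tokens, then also $\sum_aX_a\ge B/2-\eps T$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:nice}
$\Pr(\calE^c)=O(Ke^{-\iota})$.
\end{lemma}
\begin{proof}
Part (a) is \eqref{eq:ville} divided by $\nu_a$. A sum $Y$ of independent Bernoulli variables satisfies $\Pr(Y\ge2\E Y+\iota)\le e^{-\iota}$, which gives (b).

For (c), let $f_a$ be the probability that a record of $a$ fails. The gate is passed with probability $\prod_a(1-qf_a)$, which is at most $e^{-\iota}$ if $\sum_af_a\ge\iota/q$. Otherwise $2\E Z+\iota\le Z_{\max}$, and the previous tail bound applies.

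For (d), apply \eqref{eq:ville} with $\alpha=\eps/2$ to the tokens, whose conditional means sum to $\eps\sum_aX_a$. At most $\eps B/2$ tokens are collected, so $\sum_aX_a\le(1+\eps)(B/2+4\iota/\eps^2)$. If $M$ are collected, then $\sum_aX_a\ge(1-\eps/2)(B/2-1/\eps-4\iota/\eps^2)$. Now use \eqref{eq:params}.
\end{proof}

\subsection{Supporting Lemmas}

\begin{lemma}\label{lem:rate}
Suppose that $\calE$ occurs. If $\ell_a=\infty$, then $(1-\alpha)\rho\ge1$. If $u<\ell_a<\infty$, then $(1-\alpha)\rho\ge(\ell_a-u)/(\ell_a+u)$.
\end{lemma}
\begin{proof}
In the first case the record survives at time $n_0$. Part (a) gives $(1+\alpha)\rho\ge1+8\alpha-2u/n_0\ge1+4\alpha$, and $(1-\alpha)(1+4\alpha)\ge1+\alpha$.

In the second case, a click adds $1/\nu_a\ge1+8\alpha$ credits, since $\nu_a+\eps\le1$. Failure therefore occurs on a round without a click. At the preceding time $t$, we have $X(t)=\ell_a$ and
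\[
(1+8\alpha)t-u\le\ell_a\le(1+\alpha)\rho t+u.
\]
Eliminating $t$ and using $(1-\alpha)(1+8\alpha)\ge1+\alpha$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:time}
On $\calE$, Algorithm~\ref{alg:robust} finishes within $T$ rounds and produces the same clicks as the ideal process.
\end{lemma}
\begin{proof}
Steps 1, 2 and 4 together take at most $3\eps T$ rounds, by (b) and \eqref{eq:params}. We may assume that the gate is passed, so $Z'\le Z\le Z_{\max}$. The search visits at most $Z'+1$ ads.

\textbf{Step 1: $z=z^\star$.} Every eliminated ad has $X_a=\ell_a$, which settles the case where all ads are eliminated. Otherwise the search reaches $M$ tokens, and its last ad has $X_a\le\ell_a$. By (d) and \eqref{eq:params},
\[
\sum_a(X_a-2u)_+\ge B/2-\eps T-2u(Z'+1)\ge B/2-2\eps T-T/40\ge B/4.
\]
Both greedy computations therefore exhaust their budget by the last visited ad, and they agree.

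\textbf{Step 2: time spent searching.} A visited ad is shown at most $X_a+u+1$ times. If it is shown at most $n_0$ times, this holds because its record had not failed before the last showing. Otherwise $\ell_a=\infty$, and the bound follows from (a) and Lemma~\ref{lem:rate}. The search thus takes at most $B/2+\eps T+2u(Z'+1)$ rounds.

\textbf{Step 3: time spent delivering.} Only visited ads can have $z_a>0$. Such an ad is owed $x\le2Wz_a+u$ credits after rounding, since $1/\nu_a\le u$. By (a), delivery takes at most $(x+u)/((1-\alpha)\rho)+1$ rounds. If $\ell_a=\infty$, this is at most $x+u+1$. Otherwise $z_a\le\ell_a-2u$, so $x+u\le2(\ell_a-u)$. Lemma~\ref{lem:rate} then bounds the time by
\[
(x+u)\Big(1+\frac{2u}{\ell_a-u}\Big)+1\le x+5u+1.
\]
In both cases the time is at most $2Wz_a+7u$. All deliveries take at most $WB/2+7u(Z'+1)$ rounds.

\textbf{Step 4: the discount pays for the eliminated ads.} We have $Z'\le Z_{\max}$ and $qZ_{\max}=3\iota$. Convexity of the exponential gives $W\le e^{-qZ'}\le1-Z'/(2Z_{\max})$. Since $B\ge T/2$, this implies $WB/2\le B/2-10uZ'$. The total time is at most
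\[
4\eps T+B+9u(Z'+1)-10uZ'\le B+5\eps T=T.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:robust}}

\textbf{Incentives.} The real process produces at most $T$ clicks. In the ideal process, steps 1, 2, 4 and 5 always produce $O(KT)$ clicks. Its search clicks are stochastically dominated by a sum of $M$ geometric variables with success probability $\eps$, which has $L^2$ norm $O(T)$. By Lemmas~\ref{lem:nice} and~\ref{lem:time} and Cauchy--Schwarz,
\[
\norm{c(b,\mu)-g_\mu(b)}_1=O\big(KT\sqrt{\Pr(\calE^c)}\big).
\]
This is negligible for all $b$ and all $\mu\in[0,1]^K$. Lemmas~\ref{lem:ideal} and~\ref{lem:pay} give robust $\eta$-truthfulness.

\textbf{Regret.} Let $\mu\in\calM$. By Lemmas~\ref{lem:est} and~\ref{lem:nice}, outside an event of negligible probability, $\calE$ holds and $\mu_a-4\eps\le\nu_a\le\mu_a-2\eps$ for every $a$. Each kept ad then has $\rho\ge1+16\alpha$, and hence $(1-\alpha)\rho\ge1+8\alpha$. By (a), no record fails, so the gate is passed and $W=1$.

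If an optimal ad is not kept, then $\max_jw_j\le5\eps$ and the regret is at most $5\eps T$. Otherwise the first ad $a$ in the greedy order has $b_a\nu_a\ge\max_jw_j-4\eps$. It earns at least $B/2-\eps T$ credits in the search and at least $B/2-u$ in the delivery. The welfare is therefore at least $T\max_jw_j-O(\eps T)$. Substituting the value of $\eps$ completes the proof. \qed

\section{Omitted Details of Section~\ref{sec:lower}}\label{app:lower}

Write $R=R_T$. For a fixed CTR vector, let $U(b)$ be the utility of the single advertiser when her values and bids both equal $b$. Truthfulness gives
\begin{equation}\label{eq:ic}
U(v)\ge U(b)+\inner{v-b,c(b)}-\eta\qquad\text{for all }v,b.
\end{equation}
In particular, $U(v)\ge U(b)-\eta$ whenever $v\ge b$. For a set $A$ of ads, let $\one_A$ be its indicator vector and $N_A=\sum_{a\in A}N_a$.

\subsection{Supporting Lemmas}

We use a multiplicative change of measure of the kind found in \citet{foster2021}.

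\begin{lemma}\label{lem:change}
Fix the bids and $\mu,\mu'\in[1/4,3/4]^K$. Every function $Y\in[0,T]$ of the transcript satisfies
\[
\E_{\mu'}Y\le2\E_\mu Y+11T\sum_aN_a(b,\mu)(\mu_a-\mu'_a)^2.
\]
\end{lemma}
\begin{proof}
Let $p$ and $p'$ be the two laws of the transcript. We have $p'\le2p+2(\sqrt p-\sqrt{p'})^2$ pointwise, and $\sum(\sqrt p-\sqrt{p'})^2\le\mathrm{KL}(p\|p')$. By the chain rule, $\mathrm{KL}(p\|p')=\sum_aN_a(b,\mu)\,\mathrm{kl}(\mu_a,\mu_a')$. On $[1/4,3/4]$, the Bernoulli divergence is at most $\frac{16}3(\mu_a-\mu_a')^2$.
\end{proof}

The features below are nearly orthogonal, as in \citet{du2020}.

\begin{lemma}\label{lem:features}
There are features in $\R^d$ and a number $\kappa\in(0,1]$ with $\kappa^2\le12\log K/d$ such that the space $\{(\inner{\theta,x_a})_a:\theta\in\R^d\}$ contains the following vectors: $e_K$, $\one_{[K-1]}$, and for each $j<K$ a vector $\phi^j$ with $\phi^j_j=1$, $\phi^j_K=0$, and $|\phi^j_a|\le\kappa$ for $a\ne j$.
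\end{lemma}
\begin{proof}
Let $x_K=(1,0,0)$ and $x_a=(0,1,\psi_a)$ for $a<K$, where $\psi_a\in\R^{d-2}$. If $d-2\le4\log K$, choose any $\psi_a$, and take $\kappa=1$ and $\phi^j=\one_{[K-1]}$. Otherwise let $\kappa^2=4\log K/(d-2)$, and draw the $\psi_a$ as independent sign vectors scaled to unit length. By Hoeffding's inequality, a given pair has $|\inner{\psi_a,\psi_j}|>\kappa$ with probability at most $2/K^2$. So some outcome has no such pair. Take $\phi^j_a=\inner{\psi_j,\psi_a}$ for $a<K$.
\end{proof}

\subsection{Proof of \eqref{eq:lb1}}

Let $\Delta$ be the largest power of $1/2$ not exceeding
\[
\min\big\{1/16,\ \sqrt{K/(200T)},\ (176\kappa^2T)^{-1/3}\big\}.
\]
Then $\Delta\ge1/(32\sqrt T)$. It suffices to show that $(R+\eta)\log T=\Omega(\Delta T)$, so we may assume $R\le\Delta T/8$. Let $A=[K-1]$, and for $j\in A$ define
\[
\mu^\circ=\tfrac12\one_A+(\tfrac12+\Delta)e_K,\qquad \mu^j=\mu^\circ+4\Delta e_j,\qquad \bar\mu^j=\mu^\circ+4\Delta\phi^j.
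\]
All of these lie in $[1/4,3/4]^K$, and $\mu^\circ$ and $\bar\mu^j$ lie in $\calM$. Let $U_j$ be the utility function under $\mu^j$. We bound $D_j=U_j(e_K+\one_A)-U_j(e_K)$ from both sides.

\textbf{Step 1: bidding on $j$ alone within $A$ is valuable.} Let $b^j=e_K+(1-2\Delta)e_j$. Under $\bar\mu^j$, showing $j$ has value $(1-2\Delta)(\frac12+4\Delta)\ge\frac12+2\Delta$. Every round without $j$ loses at least $\Delta$, and every showing of an ad in $A\setminus\{j\}$ loses at least $1/2$. Hence
\[
T-N_j(b^j,\bar\mu^j)\le R/\Delta,\qquad N_{A\setminus\{j\}}(b^j,\bar\mu^j)\le2R.
\]
The vectors $\mu^j$ and $\bar\mu^j$ differ only on $A\setminus\{j\}$, by at most $4\kappa\Delta$ in each coordinate. Lemma~\ref{lem:change} gives
\[
T-N_j(b^j,\mu^j)\le2R/\Delta+352\,TR\kappa^2\Delta^2\le T/4+44\kappa^2\Delta^3T^2\le T/2.
\]
Thus $c_j(b^j,\mu^j)\ge T/4$. Apply \eqref{eq:ic} with $v=e_K+\one_A$ and $b=b^j$, and use $U_j(b^j)\ge U_j(e_K)-\eta$. This yields
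\begin{equation}\label{eq:Dlow}
D_j\ge\Delta T/2-2\eta.
\end{equation}

\textbf{Step 2: bidding equally on $A$ is not.} Let $L=1+\log_2(1/\Delta)$, $s_0=0$, and $s_l=2^{l-1}\Delta$ for $1\le l\le L$, so that $s_L=1$. Put $b(l)=e_K+(1-s_l)\one_A$. Under $\mu^\circ$, every ad in $A$ has gap $\Delta+s_l/2$. By Lemma~\ref{lem:change},
\[
\frac1{K-1}\sum_{j\in A}N_A(b(l),\mu^j)\le\Big(2+\frac{176T\Delta^2}{K-1}\Big)N_A(b(l),\mu^\circ)\le\frac{3R}{\Delta+s_l/2}.
\]
By \eqref{eq:ic},
\[
U_j(b(l))-U_j(b(l+1))\le(s_{l+1}-s_l)N_A(b(l),\mu^j)+\eta.
\]
We have $s_{l+1}-s_l\le2(\Delta+s_l/2)$. Summing over $l<L$ shows that the average of $D_j$ is at most $L(6R+\eta)$. Comparing with \eqref{eq:Dlow} gives $\Delta T/2\le6LR+(L+2)\eta$, where $L=O(\log T)$. \qed

\subsection{Proof of \eqref{eq:lb2}}

Let $m=\lfloor\sqrt K\rfloor\ge8$ and $\Delta=\min\{1/4,\sqrt{m/(44T)}\}$, so that $11T\Delta^2\le m/4$. Draw a uniform set $A\subseteq[K]$ of size $m$ and a uniform $j\in A$. Let $\mu^{A,j}$ equal $\frac12-\Delta$ on $A\setminus\{j\}$ and $\frac12$ elsewhere. Let $U$ be the utility function under $\mu^{A,j}$. Expectations below are over $(A,j)$.

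\textbf{Step 1: equal bids on $A$ hide $j$.} Fix $A$, and let $\mu^A$ equal $\frac12-\Delta$ on all of $A$ and $\frac12$ elsewhere. Lemma~\ref{lem:change} gives $N_j(\one_A,\mu^{A,j})\le(2+11T\Delta^2)N_j(\one_A,\mu^A)$. The average of the right side over $j\in A$ is at most $(2+m/4)T/m\le T/2$. Applying \eqref{eq:ic} with $v=0$ and $b=\one_A$, we obtain
\begin{equation}\label{eq:Uup}
\E[U(\one_A)-U(0)]\le(\tfrac12-\Delta)T+\Delta\,\E N_j(\one_A,\mu^{A,j})+\eta\le\frac T2-\frac{\Delta T}2+\eta.
\end{equation}

\textbf{Step 2: a bid on $j$ alone hides $A$.} Let $\mu^\circ=\frac12\one_{[K]}\in\calM$. For $\beta\in(0,1]$, the regret bound gives $T-N_j(\beta e_j,\mu^\circ)\le2R/\beta$. This also bounds the expected number of showings of all other ads. Given $j$, each other ad belongs to $A$ with probability $(m-1)/(K-1)\le1/m$. By Lemma~\ref{lem:change},
\[
\E\big[T-N_j(\beta e_j,\mu^{A,j})\big]\le\Big(2+\frac{11T\Delta^2}m\Big)\frac{2R}\beta\le\frac{5R}\beta.
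\]
For $\beta\le1/2$, inequality \eqref{eq:ic} then gives
\[
\E[U(2\beta e_j)-U(\beta e_j)]\ge\beta T/2-5R/2-\eta.
\]
Sum this over $\beta=2^{-1},\dots,2^{-L}$, where $L=\lceil\log_2(2/\Delta)\rceil$. Using also $U(2^{-L}e_j)\ge U(0)-\eta$ and $U(\one_A)\ge U(e_j)-\eta$, we obtain
\[
\E[U(\one_A)-U(0)]\ge\frac T2-\frac{\Delta T}4-\frac{5LR}2-(L+2)\eta.
\]
Together with \eqref{eq:Uup}, this gives $\Delta T/4\le5LR/2+(L+3)\eta$. Since $2^L\le16\sqrt T$ and $\Delta T=\Omega(\min\{T,K^{1/4}\sqrt T\})$, bound \eqref{eq:lb2} follows. \qed

\end{document}
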